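\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{counter}{}
\theoremstyle{definition}
\newtheorem{example}[counter]{Example}
\newtheorem{remark}[counter]{Remark}
\theoremstyle{plain}
\newtheorem{corollary}[counter]{Corollary}
\newtheorem{lemma}[counter]{Lemma}
\newtheorem{proposition}[counter]{Proposition}
\newtheorem{theorem}[counter]{Theorem}

\begin{document}

\title[Obtuse Sectors and Hyperbolas]{Conformal Maps of Obtuse Sectors and Spectral Constants of Hyperbolas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an open sector whose opening lies strictly between $\pi/2$ and $\pi$. We determine the largest value of $\|f(M)\|$, where $f$ maps the sector conformally onto the unit disk and $M$ is a bounded Hilbert space operator with spectrum in the sector and numerical range in its closure. The maximum is attained by a $2\times2$ matrix. Whether the same bound holds for all holomorphic maps into the disk is left open. We also prove that the convex domain bounded by a branch of any hyperbola has the same scalar and matrix-valued spectral constants as its asymptotic sector. With a theorem of Putinar--Tsikalas, this gives the exact constant $\sqrt2$ for rectangular hyperbolas.
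\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{C}$ be open and convex. We call a bounded operator $M$ on a complex Hilbert space $H$ \textit{admissible} for $\Omega$ if its spectrum lies in $\Omega$ and its numerical range $W(M)$ lies in the closure $\Omega^{-}$. Write $\kappa_{n}(\Omega)$ for the least $\kappa$ such that
\begin{align}\label{estimate}
\|F(M)\|\leq\kappa\sup_{z\in\Omega}\|F(z)\|
\end{align}
for all admissible $M$ and all bounded holomorphic functions $F$ from $\Omega$ to the $n\times n$ matrices.

Schwenninger--de Vries \cite{SdV} derived three classical facts about these \textit{spectral constants} from one theorem on extremal pairs: $\kappa_{1}$ equals $1$ for half-planes (von Neumann's inequality), is at most $2$ for disks, and never exceeds $1+\sqrt2$. Crouzeix's conjecture $\kappa_{1}(\Omega)\leq2$ has since been proved by Jin \cite{Jin} and by Lorist--Schwenninger \cite{LS}, and the bound $\kappa_{n}(\Omega)\leq2$ was obtained in \cite{OAI}. These results leave open the value of the constant for a given domain. The natural family leading from Crouzeix's inequality to von Neumann's consists of the sectors
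\begin{align*}
S_{\alpha}:=\{z\neq0:|\arg z|<\alpha\},\qquad 0<\alpha<\pi/2.
\end{align*}
They were studied by Crouzeix--Delyon \cite{CD}, and they also govern intersections of two crossing spectral disks \cite{BClens}. Crouzeix \cite[Theorem 4.2]{C04} found the best constant for $2\times2$ matrices $M$; see also \cite{C16} and, for further special cases, Zeng \cite{Zeng}. Recently Putinar--Tsikalas \cite[Theorem C]{PT} proved that
\begin{align}\label{PTbound}
\kappa_{n}(S_{\alpha})\leq\max\Big\{\sqrt2,\sqrt{4-8\alpha/\pi}\Big\}
\end{align}
for all $n$, with equality for $\alpha=\pi/4$.\footnote{Their statement is for rational $F$. To pass to bounded holomorphic $F$, map the sector onto a convex lens by a M\"obius transformation, dilate, and use Runge's theorem.} They point out that their method cannot go below $\sqrt2$, and they list the obtuse range $\pi/4<\alpha<\pi/2$ as open.

Our main result solves the obtuse problem, in every dimension, for conformal maps. For $\pi/4<\alpha<\pi/2$ put $p:=\pi/(2\alpha)$ and
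\begin{align}\label{kappa}
\varkappa:=\max_{0<\psi<\alpha}\ \tan\Big(\frac{p\psi}{2}\Big)\,\frac{\sin\alpha+\sqrt{\sin^{2}\alpha-\sin^{2}\psi}}{\sin\psi}.
\end{align}
For instance, $\varkappa\approx1.303$ if $\alpha=\pi/3$. We prove that $\|f(M)\|\leq\varkappa$ for every admissible $M$ and every conformal map $f$ of $S_{\alpha}$ onto the unit disk, and that equality occurs (Theorem \ref{conformal}). The sharp resolvent bound for $M^{p}$ and the sharp numerical radius bound for $f(M)$ follow as well.

All three bounds come from a reduction to dimension two (Theorem \ref{main}). If $M$ is an admissible matrix and $\re\langle M^{p}x,x\rangle<0$, then there is an admissible operator $M_{0}$ on the span of $x$ and $M^{p}x$ such that $M_{0}^{p}x=M^{p}x$. We do \textit{not} prove that $\kappa_{1}(S_{\alpha})=\varkappa$. What we show is that no conformal map can be a counterexample to this equality.

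Our second result holds for all functions and all angles $0<\alpha<\pi/2$. Let
\begin{align*}
\Omega_{\alpha}:=\Big\{x+iy:x>0,\ \frac{x^{2}}{\cos^{2}\alpha}-\frac{y^{2}}{\sin^{2}\alpha}>1\Big\}.
\end{align*}
Upper bounds for such domains go back to Beckermann--Crouzeix \cite{BCconic}. We show that $\kappa_{n}(\Omega_{\alpha})=\kappa_{n}(S_{\alpha})$ for every $n$ (Theorem \ref{hyperbola}). In particular, $\kappa_{n}(\Omega_{\pi/4})=\sqrt2$.

The proof of the main result joins two known devices. One is a step of Schur's algorithm, used as in the Krein--Langer theory of functions with one negative square. The other is the formula for the solutions of a degenerate two-point Pick problem on the bidisk, see \cite{AM}. The new observation is that for $z^{p}$ the interpolation nodes can be chosen so that the two formulas coincide. The result on hyperbolas uses the Joukowski map in the way that Agler--Lykova--Young \cite{ALY} use it for ellipses, and was suggested by the theory of the symmetrized bidisk \cite{AY}. Our proof is direct.

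\section{Main Result}

Throughout this section we fix $\pi/4<\alpha<\pi/2$ and write
\begin{align*}
\beta:=\frac{\pi}{2}-\alpha,\qquad p:=\frac{\pi}{2\alpha}\in(1,2).
\end{align*}
Admissibility refers to $S_{\alpha}$, powers are principal, and inner products are linear in the first variable. Note that $W(M)\subset S_{\alpha}^{-}$ if and only if $\re(e^{\pm i\beta}M)\geq0$. For $0<\psi<\alpha$ we define
\begin{align*}
\mu(\psi)&:=\sqrt{1-\frac{\sin^{2}\psi}{\sin^{2}\alpha}},&
c(\psi)&:=\frac{p\sin\psi}{\sin p\psi},\\
D(\psi)&:=\frac{\cos\psi}{\mu(\psi)c(\psi)},&
K(\psi)&:=\tan\Big(\frac{p\psi}{2}\Big)\sqrt{\frac{1+\mu(\psi)}{1-\mu(\psi)}}.
\end{align*}
Thus $K$ is the function being maximized in (\ref{kappa}).

\begin{lemma}\label{calculus}
We have $D(\psi)<1$ for small $\psi>0$, and $D(\psi)\to\infty$ as $\psi\to\alpha$. The maximum in (\ref{kappa}) exists and $\varkappa>1$.
\end{lemma}
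\begin{proof}
The limit at $\alpha$ holds because $\mu(\psi)\to0$. Near zero,
\begin{align*}
D(\psi)=1+\frac{\psi^{2}}{6}\big(3\cot^{2}\alpha+1-p^{2}\big)+O(\psi^{4}).
\end{align*}
The bracket is negative precisely when $3\alpha^{2}/\sin^{2}\alpha-2\alpha^{2}<\pi^{2}/4$. Since $\alpha/\sin\alpha$ is a power series in $\alpha^{2}$ with positive coefficients, the left-hand side is strictly convex in $\alpha^{2}$. It equals $\pi^{2}/4$ at $\alpha=\pi/4$ and at $\alpha=\pi/2$, so the inequality holds in between. Finally,
\begin{align*}
(\log K)'(\psi)=\frac{p}{\sin p\psi}-\frac{\cot\psi}{\mu(\psi)}=\frac{p}{\sin p\psi}\big(1-D(\psi)\big).
\end{align*}
Hence $K$ strictly increases near $0$, and near $\alpha$ it strictly decreases to $1$.
\end{proof}

In the next three statements $\psi\in(0,\alpha)$ is fixed and is dropped from the notation. Consider
\begin{align*}
X(z):=\frac{z-e^{i\psi}}{e^{i\psi}z-1},\qquad
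Y(z):=\frac{z^{p}-e^{ip\psi}}{e^{ip\psi}z^{p}-1}.
\end{align*}
The map $X$ sends the upper half-plane $\Pi$ onto the unit disk and sends $(-\infty,0)$ onto the arc $\{e^{i\theta}:|\theta|<\psi\}$.

A holomorphic function $s$ on $\mathbb{C}\setminus(-\infty,0]$ that is positive on $(0,\infty)$ and maps $\Pi$ into $\Pi$ is a \textit{complete Bernstein function}. By \cite[Theorem 6.2]{SSV} it has the form
\begin{align}\label{bernstein}
s(z)=s_{0}+s_{1}z+\int_{(0,\infty)}\frac{z}{z+t}\ \mathrm{d}\rho(t),
\end{align}
where $s_{0},s_{1}\geq0$ and $\rho$ is a positive measure that integrates $1/(1+t)$.

\begin{lemma}\label{schur}
We have $c>1$, and there is a complete Bernstein function $s$ such that $Z(z):=X(-s(z))$ satisfies
\begin{align}\label{lft}
Y\,(Z-cX)=X\,(cZ-X).
\end{align}
\end{lemma}
\begin{proof}
On $\Pi^{-}$ the argument of $z^{p}$ ranges over $[0,p\pi]\subset[0,2\pi)$. So the only zero of $Y$ there is the simple zero $e^{i\psi}$, which is also a zero of $X$. It follows that $g:=X/Y$ is holomorphic on $\Pi$ and continuous on $\Pi^{-}\cup\{\infty\}$. Comparing derivatives gives $g(e^{i\psi})=1/c$.

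On $[0,\infty]$ we have $|g|=1$. On $(-\infty,0)$ the boundary values of $z^{p}$ lie in the lower half-plane, so $|Y|>1$ and $|g|<1$. The maximum principle gives $|g|<1$ on $\Pi$, and hence $c>1$. By Schwarz's lemma,
\begin{align*}
\sigma:=-\frac{1}{X}\cdot\frac{cg-1}{c-g}
\end{align*}
is holomorphic and bounded by $1$ on $\Pi$. It extends holomorphically across $(0,\infty)$, where it is unimodular, and its modulus on $(-\infty,0)$ is less than $1$. Thus $|\sigma|<1$ on $\Pi$.

We now locate $\sigma((0,\infty))$. By the Cauchy--Riemann equations, the arguments of $g$ and $\sigma$ are nondecreasing along $(0,\infty)$. At $z=1$ we have $X=Y=-1$ and $g=\sigma=1$. As $z$ runs from $1$ to $\infty$, the arguments of $X$ and $Y$ increase by $\pi-\psi$ and $\pi-p\psi$, respectively. So $\arg g$ increases from $0$ to $(p-1)\psi<\pi$. The disk automorphism $g\mapsto(cg-1)/(c-g)$ fixes $\pm1$, so its argument increases from $0$ to a number less than $\pi$. Therefore $\arg\sigma$ runs from $0$ to a number less than $\psi$. In the same way, $\arg\sigma\in(-\psi,0]$ on $(0,1]$.

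Define $s:=-X^{-1}\circ(1/\sigma)$. The preceding paragraph shows that $s>0$ on $(0,\infty)$, and $|\sigma|<1$ shows that $s(\Pi)\subset\Pi$. By reflection, $s$ is a complete Bernstein function. Finally, $Z=1/\sigma=X(cY-X)/(Y-cX)$, which rearranges to (\ref{lft}).
\end{proof}

Next we express the numerical range condition through $X$. Put
\begin{align*}
\ell:=\sqrt{\frac{\cos(\beta-\psi)}{\cos(\beta+\psi)}}>1.
\end{align*}
Since $\cos(\beta-\psi)\cos(\beta+\psi)=\mu^{2}\cos^{2}\beta$, we have
\begin{align}\label{ell}
\cos(\beta\mp\psi)=\mu\ell^{\pm1}\cos\beta,\qquad \ell+\ell^{-1}=2cD.
\end{align}
Define a Hermitian quadratic form on $H\oplus H$ by
\begin{align*}
q(\xi,\eta):=\mu\big(\|\xi\|^{2}+\|\eta\|^{2}\big)-2\re\langle\xi,\eta\rangle.
\end{align*}

\begin{lemma}\label{forms}
Let $L$ be a matrix with $W(L)\subset S_{\alpha}^{-}$, and let $\xi$ be a vector.
\begin{enumerate}
\item[(i)] If $e^{-i\psi}$ is not an eigenvalue of $L$, then $q(\xi,\ell^{\pm1}X(L)\xi)\geq0$.
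\item[(ii)] If $\ell^{-1}\leq r\leq\ell$, then $q(\xi,rX(-L)\xi)\leq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $\xi=(e^{i\psi}L-1)v$ and $\eta:=X(L)\xi=(L-e^{i\psi})v$. Then
\begin{align*}
e^{i\psi}\xi-\eta=(e^{2i\psi}-1)Lv,\qquad \xi-e^{i\psi}\eta=(e^{2i\psi}-1)v.
\end{align*}
For real $\theta$ it follows that $4\sin^{2}\psi\,\re(e^{i\theta}\langle Lv,v\rangle)$ equals
\begin{align*}
\cos(\theta+\psi)\|\xi\|^{2}+\cos(\theta-\psi)\|\eta\|^{2}-2\cos\theta\,\re\langle\xi,\eta\rangle.
\end{align*}
For $\theta=\pm\beta$ this is a positive multiple of $q(\xi,\ell^{\pm1}\eta)$ by (\ref{ell}), which proves (i).

The matrix $X(-L)$ exists because $-e^{-i\psi}\notin S_{\alpha}^{-}$. The same identity for $-L$ gives (ii) for $r=\ell^{\pm1}$. The remaining values of $r$ follow because $r\mapsto q(\xi,r\eta)$ is convex.
\end{proof}

Combining the two lemmas gives a family of quadratic inequalities for $M^{p}$.

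\begin{proposition}\label{key}
Let $M$ be an admissible matrix and suppose that $k>0$ satisfies $k+k^{-1}=2D$. Then for every vector $x$,
\begin{align*}
q\big((e^{ip\psi}M^{p}-1)x,\ k(M^{p}-e^{ip\psi})x\big)\geq0.
\end{align*}
\end{proposition}
\begin{proof}
The functions $X,Y,Z$ are meromorphic on $S_{\alpha}$. Moreover, $Z-cX$ is not identically zero, since $|X|=|Z|=1<c$ on $(0,\infty)$. The assertion is continuous in $M$, and $M+\varepsilon$ is admissible for $\varepsilon>0$. So we may assume that no eigenvalue of $M$ is a pole of $X$, $Y$ or $Z$, or a zero of $Z-cX$. In this proof we write $X,Y,Z$ for the commuting matrices $X(M),Y(M),Z(M)$.

For $t>0$ and $y=(M+t)v$ we have
\begin{align*}
\langle M(M+t)^{-1}y,y\rangle=\|Mv\|^{2}+t\langle Mv,v\rangle\in S_{\alpha}^{-}.
\end{align*}
Hence $W(s(M))\subset S_{\alpha}^{-}$ by (\ref{bernstein}), and Lemma \ref{forms}(ii) applies to $Z$.

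By (\ref{ell}), the numbers $ck$ and $c/k$ have sum $\ell+\ell^{-1}$ and product $c^{2}>1$. Both therefore lie between $\ell^{-1}$ and $\ell$, so there is a $t\in[0,1]$ with
\begin{align*}
ck=t\ell+(1-t)\ell^{-1},\qquad c/k=t\ell^{-1}+(1-t)\ell.
\end{align*}
Also $k^{-1}\in[\ell^{-1},\ell]$, because $k+k^{-1}<\ell+\ell^{-1}$.

Given a vector $v$, define
\begin{align*}
\xi_{1}&:=(k^{-1}Z-\ell^{-1}X)v,& u_{1}&:=(\xi_{1},\ell X\xi_{1}),\\
\xi_{2}&:=(k^{-1}Z-\ell X)v,& u_{2}&:=(\xi_{2},\ell^{-1}X\xi_{2}).
\end{align*}
Lemma \ref{forms}(i) gives $q(u_{1})\geq0$ and $q(u_{2})\geq0$. With $\xi_{3}:=(\ell-\ell^{-1})Xv$ we have $u_{1}-u_{2}=(\xi_{3},k^{-1}Z\xi_{3})$, so $q(u_{1}-u_{2})\leq0$ by Lemma \ref{forms}(ii). Consequently,
\begin{align*}
q\big(tu_{1}+(1-t)u_{2}\big)=t\,q(u_{1})+(1-t)\,q(u_{2})-t(1-t)\,q(u_{1}-u_{2})\geq0.
\end{align*}
On the other hand, the choice of $t$ and (\ref{lft}) yield
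\begin{align*}
tu_{1}+(1-t)u_{2}=\big(k^{-1}(Z-cX)v,\ X(cZ-X)v\big)=(\xi,kY\xi),
\end{align*}
where $\xi:=k^{-1}(Z-cX)v$. Since $Z-cX$ is invertible, we can choose $v$ so that $\xi=(e^{ip\psi}M^{p}-1)x$.
\end{proof}

The main theorem is obtained by adapting $\psi$ to the vector $x$. Put
\begin{align*}
\tau:=\frac{\varkappa^{2}-1}{\varkappa^{2}+1}\in(0,1).
\end{align*}

\begin{theorem}\label{main}
Let $\pi/4<\alpha<\pi/2$, let $M$ be a matrix that is admissible for $S_{\alpha}$, and let $x$ be a vector.
\begin{enumerate}
\item[(i)] If $\re\langle M^{p}x,x\rangle<0$, then $x$ and $M^{p}x$ span a two-dimensional space, and on this space there is an admissible operator $M_{0}$ with $M_{0}^{p}x=M^{p}x$.
\item[(ii)] For every real $\lambda$,
\begin{align*}
-\re\langle M^{p}x,x\rangle\leq\tau\,\|(M^{p}-i\lambda)x\|\,\|x\|.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\re\langle M^{p}x,x\rangle<0$. After multiplying $x$ and $M$ by positive numbers, we have $\|x\|=\|M^{p}x\|=1$. Write $\langle M^{p}x,x\rangle=-a+ib$. Then $a>0$ and $a^{2}+b^{2}\leq1$, so $|b|<1$.

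For $\psi\in(0,\alpha)$ put $C:=\cos p\psi>0$, $S:=\sin p\psi$ and
\begin{align*}
\xi:=(e^{ip\psi}M^{p}-1)x,\qquad\eta:=(M^{p}-e^{ip\psi})x.
\end{align*}
Expanding gives
\begin{align}\label{gram}
\begin{gathered}
\|\xi\|^{2}=2(1+aC+bS),\qquad\|\eta\|^{2}=2(1+aC-bS),\\
\langle\xi,\eta\rangle=2(C+a).
\end{gathered}
\end{align}
So $k(\psi):=\|\xi\|/\|\eta\|$ is continuous, bounded and bounded away from zero. By Lemma \ref{calculus}, the function $k+k^{-1}-2D$ is positive near $0$ and negative near $\alpha$. Fix a $\psi$ at which it vanishes. Proposition \ref{key} gives $q(\xi,k\eta)\geq0$. Since $\|k\eta\|=\|\xi\|$, this means that
\begin{align}\label{angle}
0<\langle\xi,\eta\rangle\leq\mu\|\xi\|\|\eta\|.
\end{align}

To prove (i), note that $\xi$ and $\eta$ are linearly independent because $\mu<1$. Define $M_{0}\xi:=e^{i\psi}\xi$ and $M_{0}\eta:=e^{-i\psi}\eta$. The identities
\begin{align*}
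(e^{2ip\psi}-1)x=\xi-e^{ip\psi}\eta,\qquad(e^{2ip\psi}-1)M^{p}x=e^{ip\psi}\xi-\eta
\end{align*}
show that $M_{0}^{p}x=M^{p}x$. In the basis $\xi,\eta$, the form of $\re(e^{\pm i\beta}M_{0})$ has the positive diagonal entries $\cos(\beta\pm\psi)\|\xi\|^{2}$ and $\cos(\beta\mp\psi)\|\eta\|^{2}$. Its off-diagonal entries have modulus $\cos\beta\,\langle\xi,\eta\rangle$. By (\ref{ell}) and (\ref{angle}) its determinant is nonnegative. Hence $M_{0}$ is admissible.

To prove (ii), put $R:=\sqrt{1-b^{2}}$, which is the minimum of $\|(M^{p}-i\lambda)x\|$ over real $\lambda$. We must show that $d:=a/R\in(0,1]$ is at most $\tau$. Inserting (\ref{gram}) into (\ref{angle}) gives
\begin{align*}
(C+a)^{2}\leq\mu^{2}\big((1+aC)^{2}-b^{2}S^{2}\big)=\mu^{2}\big((C+a)^{2}+(R^{2}-a^{2})S^{2}\big).
\end{align*}
Since $C+d\leq(C+a)/R$, we obtain
\begin{align*}
(1-\mu^{2})(C+d)^{2}\leq\mu^{2}(1-d^{2})S^{2}=\mu^{2}\big((1+dC)^{2}-(C+d)^{2}\big).
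\end{align*}
That is, $C+d\leq\mu(1+dC)$. Thus $d<1$ and
\begin{align*}
\frac{1+d}{1-d}\leq\frac{1-C}{1+C}\cdot\frac{1+\mu}{1-\mu}=K(\psi)^{2}\leq\varkappa^{2},
\end{align*}
which is equivalent to $d\leq\tau$.
\end{proof}

\begin{remark}
The assumption $\alpha>\pi/4$ was used twice. In Lemma \ref{schur} it ensures that $z^{p}$ sends the upper edge of the negative axis into the lower half-plane. In Lemma \ref{calculus} it ensures that $D$ takes values below $1$.
\end{remark}

The next example shows that Theorem \ref{main}(ii) is sharp. Recall from \cite{SdV} that an \textit{extremal pair} for a functional calculus $\gamma$ consists of a function $f_{0}$ and a vector $x_{0}$, both of norm one, with $\|\gamma(f_{0})x_{0}\|=\|\gamma\|$.

\begin{example}\label{sharp}
Choose $\psi$ with $K(\psi)=\varkappa$, put $\varrho:=\sqrt{(1+\mu)/(1-\mu)}$ and consider
\begin{align*}
M:=\cos\psi+(\sin\psi)E,\qquad E:=\begin{pmatrix}0&-1/\varrho\\ \varrho&0\end{pmatrix}.
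\end{align*}
Since $E^{2}=-1$, the eigenvalues of $M$ are $e^{\pm i\psi}$. The diagonal entries of $\re(e^{\pm i\beta}M)$ equal $\cos\beta\cos\psi$. The off-diagonal entries have modulus
\begin{align*}
\cos\beta\sqrt{\mu^{2}\cos^{2}\beta+\sin^{2}\beta}=\cos\beta\cos\psi.
\end{align*}
So $M$ is admissible. Let $e_{1},e_{2}$ be the standard basis and let $f_{0}(z):=(z^{p}-1)/(z^{p}+1)$. Then
\begin{align*}
f_{0}(M)=\tan(p\psi/2)E,\qquad f_{0}(M)e_{1}=\varkappa e_{2}.
\end{align*}
For $x:=e_{1}-\varkappa e_{2}$ it follows that $M^{p}x=e_{1}+\varkappa e_{2}$. Thus equality holds in Theorem \ref{main}(ii) with $\lambda=0$. Remark \ref{extremal} below shows that $(f_{0},e_{1})$ is an extremal pair.
\end{example}

\section{Applications to Functional Calculi}

Let $\Omega$ be open and convex. For a matrix-valued holomorphic function $F$ on $\Omega$, put
\begin{align*}
\nu_{\Omega}(F):=\sup\{\|F(M)\|:M\text{ is a matrix with }W(M)\subset\Omega\}.
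\end{align*}
We first pass from matrices to operators. This is the Krylov subspace argument of Crouzeix, as used in \cite{SdV}, applied to a single function.

\begin{proposition}\label{compressions}
If $M$ is admissible for $\Omega$, then $\|F(M)\|\leq\nu_{\Omega}(F)$.
\end{proposition}
\begin{proof}
Approximating $M$ by $(1-\varepsilon)M+\varepsilon z_{0}$ with $z_{0}\in\Omega$, we may assume that $W(M)^{-}\subset\Omega$. Choose a compact convex set $L\subset\Omega$ with $W(M)^{-}$ in its interior. By Runge's theorem there are matrix polynomials $F_{j}$ converging to $F$ uniformly on $L$.

The resolvents of all operators $M'$ with $W(M')\subset W(M)$ are uniformly bounded on the boundary of $L$. So Cauchy's formula gives numbers $\varepsilon_{j}\to0$ such that $\|F(M')-F_{j}(M')\|\leq\varepsilon_{j}$ for all these $M'$.

Given a unit vector $x=(x_{1},\ldots,x_{n})\in H^{n}$, let $M'$ be the compression of $M$ to the span of the vectors $M^{r}x_{i}$ with $0\leq r\leq\deg F_{j}$. Then $F_{j}(M)x=F_{j}(M')x$, and hence $\|F(M)x\|\leq\nu_{\Omega}(F)+2\varepsilon_{j}$.
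\end{proof}

\subsection{Conformal Maps of Obtuse Sectors}

\begin{theorem}\label{conformal}
Let $\pi/4<\alpha<\pi/2$ and let $M$ be a bounded operator that is admissible for $S_{\alpha}$. If $f$ maps $S_{\alpha}$ conformally onto the unit disk and $\re a>0$, then
\begin{align*}
\|f(M)\|\leq\varkappa,\qquad\|(M^{p}+a)^{-1}\|\leq\frac{\varkappa+\varkappa^{-1}}{2\re a}.
\end{align*}
Both bounds are attained by a $2\times2$ matrix, for suitable $f$ and $a$.
\end{theorem}
\begin{proof}
By Proposition \ref{compressions} we may assume that $M$ is a matrix. Let $r>0$ and $\lambda\in\mathbb{R}$, and put $B:=M^{p}-i\lambda$. For a unit vector $x$, Theorem \ref{main}(ii) gives
\begin{align*}
-2r\re\langle Bx,x\rangle\leq2\tau r\|Bx\|\leq\tau\big(\|Bx\|^{2}+r^{2}\big).
\end{align*}
Therefore
\begin{align*}
\|(B-r)x\|^{2}\leq(1+\tau)\big(\|Bx\|^{2}+r^{2}\big)\leq\frac{1+\tau}{1-\tau}\|(B+r)x\|^{2},
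\end{align*}
so $\|(B-r)(B+r)^{-1}\|\leq\varkappa$. Every $f(M)$ as in the statement is a unimodular multiple of such an operator. This proves the first bound. The second follows from
\begin{align*}
\|(B+r)x\|^{2}\geq\|Bx\|^{2}-2\tau r\|Bx\|+r^{2}\geq(1-\tau^{2})r^{2}
\end{align*}
and $(1-\tau^{2})^{-1/2}=(\varkappa+\varkappa^{-1})/2$. In Example \ref{sharp}, equality holds for $f=f_{0}$ and for $a=1/\tau$.
\end{proof}

\begin{remark}\label{extremal}
Let $\gamma$ be the functional calculus of an admissible $M$ on the bounded holomorphic functions on $S_{\alpha}$. If $\gamma$ has an extremal pair $(f_{0},x_{0})$ in which $f_{0}$ is a conformal map onto the disk, then $\|\gamma\|\leq\varkappa$. For $2\times2$ matrices an extremal function can always be chosen to be constant or conformal, by two-point Nevanlinna--Pick interpolation; see \cite[Theorem 2.1]{C04}. Hence $\varkappa$ is Crouzeix's constant for $2\times2$ matrices.

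In higher dimensions, extremal functions may be Blaschke products of higher degree in $z^{p}$, and Theorem \ref{conformal} does not cover these. We expect that $\kappa_{n}(S_{\alpha})=\varkappa$ for all $n$, but we have not proved this.
\end{remark}

\subsection{Intersections of Two Disks}

The M\"obius transformation used in \cite{BClens} turns Theorem \ref{conformal} into a sharp two-disk form of von Neumann's inequality for conformal maps.

\begin{corollary}
Let $D_{j}$, for $j=1,2$, be the open disk with center $c_{j}$ and radius $r_{j}$. Suppose that $\Omega:=D_{1}\cap D_{2}$ is a lens with interior angle $2\alpha\in(\pi/2,\pi)$. If the spectrum of $M$ lies in $\Omega$ and $\|M-c_{j}\|\leq r_{j}$ for $j=1,2$, then $\|f(M)\|\leq\varkappa$ for every conformal map $f$ of $\Omega$ onto the unit disk. This bound is attained.
\end{corollary}
\begin{proof}
Choose a M\"obius transformation $\varphi$ that maps $\Omega$ onto $S_{\alpha}$. It maps the two disks onto the half-planes $\re(e^{\pm i\beta}z)>0$. By the Cayley transform, the two norm conditions are equivalent to $\re(e^{\pm i\beta}\varphi(M))\geq0$. Now apply Theorem \ref{conformal} to $\varphi(M)$ and $f\circ\varphi^{-1}$.
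\end{proof}

\subsection{Hyperbolas}

In this subsection $\alpha\in(0,\pi/2)$ is arbitrary and $\beta=\pi/2-\alpha$. Write points of the plane as $z=e^{i\alpha}u+e^{-i\alpha}v$ with $u,v$ real. Then $S_{\alpha}$ is given by $u,v>0$, and $\Omega_{\alpha}$ is given by $u,v>0$ and $4uv>1$. Likewise, every matrix has a unique representation $e^{i\alpha}U+e^{-i\alpha}V$ with $U,V$ Hermitian. Let $J(z):=(z+z^{-1})/2$ be the Joukowski map.

\begin{lemma}\label{forward}
If $T$ is a matrix with $W(T)\subset S_{\alpha}$, then $W(J(T))\subset\Omega_{\alpha}$.
\end{lemma}
\begin{proof}
Write $T=e^{i\alpha}U+e^{-i\alpha}V$ with $U,V>0$, and abbreviate $U[x]:=\langle Ux,x\rangle$. For a unit vector $x$ put $y:=T^{-1}x$. Then $\langle J(T)x,x\rangle=e^{i\alpha}u+e^{-i\alpha}v$, where
\begin{align*}
2u=U[x]+V[y],\qquad2v=U[y]+V[x].
\end{align*}
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
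1=\langle Ty,x\rangle\leq\sqrt{U[x]U[y]}+\sqrt{V[y]V[x]}\leq2\sqrt{uv}.
\end{align*}
Thus $W(J(T))\subset\Omega_{\alpha}^{-}$. By compactness the hypothesis also holds for some $\alpha'<\alpha$, and $\Omega_{\alpha'}^{-}\subset\Omega_{\alpha}$.
\end{proof}

The essential step is a converse, for which the space has to be enlarged.

\begin{proposition}\label{lifting}
Let $M$ act on a finite-dimensional Hilbert space $H$ and suppose that $W(M)\subset\Omega_{\alpha}$. Then there are a Hilbert space $H'\supset H$ with $\dim H'\leq2\dim H$ and an operator $T$ on $H'$, admissible for $S_{\alpha}$, such that $J(T)x=Mx$ for all $x\in H$.
\end{proposition}
\begin{proof}
Write $M=e^{i\alpha}U+e^{-i\alpha}V$. The hypothesis gives $V>0$ and $r^{2}V-r+U>0$ for all real $r$. We use the matrix Fej\'er--Riesz theorem \cite[Chapter 6]{RR}: a quadratic matrix polynomial that is nonnegative on the real line equals $(rP-Q)^{*}(rP-Q)$ there, for some matrices $P,Q$. Comparing coefficients, we find a matrix $N=-N^{*}$ such that
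\begin{align*}
V=P^{*}P,\qquad U=Q^{*}Q,\qquad2P^{*}Q=1+N.
\end{align*}
Put $h:=\sin2\alpha$ and define
\begin{align*}
G&:=M^{*}M-\cos2\alpha-ihN,& R&:=PM-e^{i\alpha}Q,\\
\Gamma&:=\begin{pmatrix}1&0\\0&G\end{pmatrix},&
T&:=\begin{pmatrix}M&M^{2}-1\\1&M\end{pmatrix}.
\end{align*}
The matrix $G$ is Hermitian. With $\Sigma:=\diag(1,-1)$ we have $T^{-1}=\Sigma T\Sigma$, and therefore $J(T)=M\oplus M$.

We claim that
\begin{align}\label{square}
e^{i\beta}\Gamma T+e^{-i\beta}T^{*}\Gamma=2h\begin{pmatrix}P^{*}P&P^{*}R\\R^{*}P&R^{*}R\end{pmatrix}\geq0.
\end{align}
The upper left entry is $e^{i\beta}M+e^{-i\beta}M^{*}=2hV$. Since $e^{2i\beta}+\cos2\alpha=ih$ and $ie^{-i\beta}=e^{i\alpha}$, the upper right entry is
\begin{align*}
e^{i\beta}(M^{2}-1)+e^{-i\beta}G=2hVM-he^{i\alpha}(1+N)=2hP^{*}R.
\end{align*}
The lower right entry $e^{i\beta}GM+e^{-i\beta}M^{*}G$ equals
\begin{align*}
2hM^{*}VM-2h(\cos2\alpha)V+h\big(e^{-i\alpha}NM-e^{i\alpha}M^{*}N\big).
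\end{align*}
Expanding $2hR^{*}R$ and using $e^{-i\alpha}M+e^{i\alpha}M^{*}=2U+2(\cos2\alpha)V$ gives the same expression. This proves (\ref{square}).

The matrix $A:=e^{i\beta}M$ has positive definite real part, and $GA+A^{*}G=2hR^{*}R$. Hence
\begin{align*}
G=2h\int_{0}^{\infty}e^{-tA^{*}}R^{*}Re^{-tA}\ \mathrm{d}t\geq0.
\end{align*}
Conjugating (\ref{square}) by $\Sigma$ shows that $\re(e^{i\beta}\Gamma T^{-1})\geq0$. Multiplying by $T^{*}$ on the left and by $T$ on the right gives $\re(e^{-i\beta}\Gamma T)\geq0$.

If $\Gamma y=0$, then the nonnegative form (\ref{square}) vanishes at $y$. So its matrix annihilates $y$, which means that $\Gamma Ty=0$. Thus $T$ induces an invertible operator, again denoted by $T$, on $H':=(H\oplus H)/\ker\Gamma$ with the inner product $\langle\Gamma\cdot,\cdot\rangle$. Its numerical range lies in $S_{\alpha}^{-}$. The map $x\mapsto(x,0)$ embeds $H$ isometrically in $H'$, and $J(T)=M$ on $H$.

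Finally, $J$ sends each eigenvalue of $T$ to an eigenvalue of $M$, whereas it sends the boundary rays of $S_{\alpha}$ into the boundary of $\Omega_{\alpha}$. So the spectrum of $T$ lies in $S_{\alpha}$.
\end{proof}

\begin{theorem}\label{hyperbola}
Let $0<\alpha<\pi/2$. Every matrix-valued holomorphic function $F$ on $\Omega_{\alpha}$ satisfies
\begin{align*}
\nu_{\Omega_{\alpha}}(F)=\nu_{S_{\alpha}}(F\circ J).
\end{align*}
Moreover, $\kappa_{n}(\Omega_{\alpha})=\kappa_{n}(S_{\alpha})$ for every $n$. In particular, $\kappa_{n}(\Omega_{\pi/4})=\sqrt2$.
\end{theorem}
\begin{proof}
Lemma \ref{forward} gives $J(S_{\alpha})\subset\Omega_{\alpha}$ and $\nu_{S_{\alpha}}(F\circ J)\leq\nu_{\Omega_{\alpha}}(F)$. If $M$ and $T$ are as in Proposition \ref{lifting}, then $F(M)$ is a restriction of $(F\circ J)(T)$. So the reverse inequality follows from Proposition \ref{compressions}. The same proposition now yields $\kappa_{n}(\Omega_{\alpha})\leq\kappa_{n}(S_{\alpha})$.

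Conversely, let $M$ be a matrix with $W(M)\subset S_{\alpha}$ and let $F$ be bounded and holomorphic on $S_{\alpha}$. By compactness, $W(tM)\subset\Omega_{\alpha}$ for large $t>0$. Since $\Omega_{\alpha}\subset S_{\alpha}$, we can apply (\ref{estimate}) on $\Omega_{\alpha}$ to $tM$ and $z\mapsto F(z/t)$. This gives $\kappa_{n}(S_{\alpha})\leq\kappa_{n}(\Omega_{\alpha})$. The last assertion follows from the equality case of (\ref{PTbound}).
\end{proof}

\begin{remark}
The asymptotes alone do not determine the constant of a convex domain. Consider
\begin{align*}
\Omega:=\{z\in S_{\pi/4}:\re z>1/4\},\qquad M:=\begin{pmatrix}1&\sqrt2\\0&1\end{pmatrix}.
\end{align*}
Then $W(M)$ is the closed disk with center $1$ and radius $1/\sqrt2$, so $M$ is admissible for $\Omega$. The conformal map $(z^{2}-1)/(z^{2}+1)$ of $S_{\pi/4}$ has derivative $1$ at $z=1$. By Schwarz's lemma, a conformal map $f$ of the smaller domain $\Omega$ onto the disk with $f(1)=0$ has $|f'(1)|>1$. Hence $\kappa_{1}(\Omega)\geq\|f(M)\|>\sqrt2$.
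\end{remark}

\section{Relation to Numerical Radii}

Badea--Crouzeix--Klaja \cite{BCK} showed that a spectral constant $\kappa$ corresponds to the bound $(\kappa+\kappa^{-1})/2$ for the numerical radius $w$; see also \cite[Section 4]{SdV}. This correspondence only requires invariance under automorphisms of the disk, so it applies to conformal maps.

\begin{corollary}
Under the assumptions of Theorem \ref{conformal} we have $w(f(M))\leq(\varkappa+\varkappa^{-1})/2$. This bound is attained by a $2\times2$ matrix.
\end{corollary}
\begin{proof}
Put $T:=f(M)$, and let $|a|=1/\varkappa$ and $\|x\|=1$. Theorem \ref{conformal}, applied to $(f-a)/(1-\bar af)$, gives $\|(T-a)x\|\leq\varkappa\|(1-\bar aT)x\|$. After squaring, the terms $\|Tx\|^{2}$ cancel and we obtain
\begin{align*}
2(\varkappa^{2}-1)\re\big(\bar a\langle Tx,x\rangle\big)\leq\varkappa^{2}-\varkappa^{-2}.
\end{align*}
The bound follows by choosing the argument of $a$.

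In Example \ref{sharp}, take $a:=1/\varkappa$ and $f:=(f_{0}-a)/(1-af_{0})$. Then $f(M)(e_{1}-e_{2})=\varkappa e_{2}-\varkappa^{-1}e_{1}$, so equality holds.
\end{proof}

\end{document}
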